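# The Limits of Smoothness Adaptivity in Nyström Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study numerical integration in a reproducing kernel Hilbert space, for a distribution known through $n$ i.i.d. samples and an integrand satisfying a source condition of order $s$. For covariance eigenvalues of order $j^{-1/\gamma}$, Chatalic, Schreuder, De Vito and Rosasco obtained the rate $m^{-(2s+1)/(2\gamma)}$ from $m$ columns of the kernel matrix, provided $s\le 1/2$. We determine how far this range can be extended. Correcting the weights extends it to $s\le(1+\gamma)/2$, and no algorithm reading $m$ columns goes further: even the leading eigenfunction cannot be integrated with error $o(m^{-1/\gamma-1/2})$. We then allow products with the full kernel matrix. One product extends the range to $s\le(3+\gamma)/2$. No fixed number of products extends it again: beyond this threshold, $\Theta(\log\log m)$ products are necessary and sufficient. Rates are understood up to logarithmic factors.

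## 1 Introduction

Quadrature rules replace an integral by a few evaluations of the integrand. When evaluations are expensive, one would like smoother integrands to require fewer of them. Whether a rule can exploit this smoothness depends on the information used to compute it.

We now formalize the problem. Let $\rho$ be a probability measure on $\mathcal X$, and $\mathcal H$ a reproducing kernel Hilbert space (RKHS) with kernel $\kappa$ and feature map $\phi$. The mean embedding and covariance operator are
$$\mu=\int\phi\,d\rho,\qquad C=\int\phi\otimes\phi\,d\rho .$$
A rule with nodes $\tilde X_j$ and real weights $w_j$ has embedding $\tilde\mu=\sum_jw_j\phi(\tilde X_j)$. Its worst-case error on the unit ball of the fractional subspace $C^s\mathcal H$ is
$$\mathcal E_s=\sup_{\|f\|\le1}\Big|\int C^sf\,d\rho-\sum_jw_j\,(C^sf)(\tilde X_j)\Big|=\|C^s(\mu-\tilde\mu)\| .$$

**Quadratures from kernel columns.** Let $X_1,\dots,X_n$ be i.i.d. samples from $\rho$, with kernel matrix $K_n$. Chatalic et al. (2023) draw $m$ nodes using leverage scores and compute the weights from the corresponding columns of $K_n$. When the eigenvalues of $C$ decay like $j^{-1/\gamma}$ and $n$ is large enough, their Section 4.4 gives, up to logarithms, the rate
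$$m^{-(2s+1)/(2\gamma)}\tag{1}$$
for $0\le s\le1/2$.

**Objective.** We ask for which $s>1/2$ the rate (1) is attainable. The difficulty is that the class $C^s\mathcal H$ depends on the whole kernel, of which the algorithm sees only a part.

### 1.1 Columns and Passes

**Definition 1.1.** An *$(m,q)$-procedure* is a randomized adaptive algorithm which receives the samples and the diagonal of $K_n$, and has two further ways of accessing the kernel.

- It may read at most $m$ columns of $K_n$.
- It may make at most $q$ *passes*. A pass multiplies $K_n$ by a block of vectors, with at most $\sqrt m$ vectors over all passes.

It returns a rule with at most $m$ nodes and arbitrary real weights.

Our algorithms use one vector per pass, so allowing blocks only strengthens the lower bounds. Nyström rules, $P$-greedy selection and randomly pivoted Cholesky need no pass. Herding, orthogonal matching pursuit and sequential Bayesian quadrature on the data use one pass, to compute the row sums of $K_n$.

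### 1.2 Summary of Contributions

- We find the minimax rate of procedures without passes. It saturates at $s_0=(1+\gamma)/2$, whereas the weights of Chatalic et al. saturate at $1/2$.
- We show that one pass gives the rate (1) up to $s_1=(3+\gamma)/2$.
- For every $s>s_1$, we prove that (1) requires $\Omega(\log\log m)$ passes, and we give a matching algorithm.

**Layout.** Section 2 describes the algorithms. Section 3 states the main result and discusses related work. Section 4 gives the precise bounds, whose longer proofs are in the appendix.

## 2 Three Algorithms Based on Reweighting

Define $\Phi:\mathbb R^n\to\mathcal H$ by $\Phi v=n^{-1/2}\sum_iv_i\phi(X_i)$, and let $\mathbf e=n^{-1/2}(1,\dots,1)^\top$. The empirical mean embedding is $\hat\mu=\Phi\mathbf e$ and the empirical covariance is $\hat C=\Phi\Phi^*$. If $P$ projects onto the span of the features of the nodes and $P^\perp=I-P$, we write
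$$L=\Phi^*\Phi=K_n/n,\qquad \tilde L=\Phi^*P\Phi,\qquad R=L-\tilde L\succeq0 .$$
The Nyström approximation $\tilde L$ is determined by the columns at the nodes. For a large constant $c_*$, set
$$\alpha=1/\gamma,\qquad b=\lceil\alpha\log_2n\rceil,\qquad M=\lfloor m/(2b)\rfloor,\qquad\lambda=(c_*\log^2n/M)^{\alpha}.$$
If $M=0$ or $\lambda\ge1/4$, we return the empty rule.

### 2.1 Choice of the Nodes

Starting from the empty set, we add $b$ batches of $M$ nodes. Each batch is drawn i.i.d. proportionally to the diagonal of the current residual $R$, and we stop if $R=0$. This is the adaptive sampling of Deshpande et al. (2006). Its only purpose is to ensure $\|R\|\le\lambda$, and any sampler with this guarantee can replace it.

### 2.2 Choice of the Weights

Let $K_m$ be the kernel matrix of the nodes and $K_{mn}$ the kernel matrix between nodes and samples. For $g\in\mathbb R^n$, the weights
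$$w(g)=n^{-1/2}K_m^+K_{mn}\,g$$
give $\tilde\mu=P\Phi g$. Chatalic et al. take $g=\mathbf e$. Our three rules correct this choice.

Let $\Pi$ be the spectral projector of $\tilde L$ on $[2\lambda,\infty)$. For $v\ne0$, let $\hat v$ be the average of $M$ independent vectors, each equal to $\|v\|^2/v_i$ times the $i$-th basis vector with probability $v_i^2/\|v\|^2$. Put $\hat0=0$. Then $R\hat v$ is an unbiased estimate of $Rv$ that uses $M$ columns.

**Rule A (no pass).** Take $g=\mathbf e+\tilde L^+x$ with $x=\Pi R\hat{\mathbf e}$.

**Rule B (one pass).** Compute $R\mathbf e$. With fresh samples at each step, set
$$v_0=(I-\Pi)R\mathbf e,\qquad v_{i+1}=-\tilde L^+\Pi R\hat v_i\quad(0\le i<b).$$
Take $g=\mathbf e+\tilde L^+x$ with $x=R\mathbf e-\sum_{i=0}^bv_i$.

**Rule C (several passes).** Given $s>1/2$, let
$$p=\lceil s+\tfrac12\rceil,\quad\theta=\tfrac{2s+1}{2s-1},\quad\ell=\lceil s\theta\rceil,\quad\psi(z)=1-(1-z^p)^p,\quad\tau_i=\lambda\,2^{\theta^i}.$$
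Start from $g=\mathbf e$. For $i=0,1,\dots$ while $\tau_i<1$, put $B=\tilde L+\tau_iI$ and $G=\sum_{j<\ell}(-B^{-1}R)^jB^{-1}$, and update
$$g\leftarrow g+\psi(GL)\big(\mathbf e-\sqrt n\,w(g)\big).$$
Here $w(g)$ is viewed as a vector indexed by the samples.

**Complexity.** Each rule reads at most $2bM\le m$ columns. Rule A therefore uses $O(nm)$ kernel evaluations, like the original rule. Rule C has $O(\log\log m)$ rounds of at most $p^2\ell$ passes each.

## 3 Main Results

### 3.1 Assumptions

We use the assumptions of Chatalic et al., with constants normalized by rescaling the kernel.

**Assumption 3.1 (Bounded kernel).** The space $\mathcal H$ is separable, $\phi$ is measurable, and $\kappa(x,x)\le1$ for all $x$.

**Assumption 3.2 (Polynomial decay).** For a fixed $\gamma\in(0,1)$, the eigenvalues of $C$ satisfy $\sigma_j\le j^{-1/\gamma}$.

We call a triple $(\mathcal X,\kappa,\rho)$ satisfying both *admissible*. Constants in $\lesssim$ and $\gtrsim$ depend only on $\gamma$, $s$ and the confidence level.

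### 3.2 Main Rates

Let $\mathcal M_s(m,q)$ be the infimum of the $\varepsilon$ for which some $(m,q)$-procedure, with a sample size of its choice, achieves $\mathcal E_s\le\varepsilon$ with probability at least $1/2$ on every admissible triple. Recall that $s_0=(1+\gamma)/2$ and $s_1=(3+\gamma)/2$.

**Theorem 3.3 (Main result).** *Let $s>1/2$. Up to logarithmic factors,*
$$\mathcal M_s(m,0)\asymp m^{-(2\min(s,s_0)+1)/(2\gamma)} .$$
*No number of passes gives a rate faster than (1). Fix a sufficiently large constant $c$, and let $q^*(m)$ be the least $q$ with $\mathcal M_s(m,q)\le(\log m)^c\,m^{-(2s+1)/(2\gamma)}$. For all large $m$,*
$$q^*(m)=\begin{cases}0,& s\le s_0,\\ 1,& s_0<s\le s_1,\\ \Theta(\log\log m),& s>s_1.\end{cases}$$

**Recovering the Monte-Carlo rate.** Without passes, the number of columns needed for the error $n^{-1/2}$ is $n^{\gamma/\min(2s+1,\,2+\gamma)}$, up to logarithms. Take for instance $\gamma=1/2$. The original weights need order $n^{1/4}$ nodes however smooth the integrand is. For $s\ge3/4$, Rule A needs $n^{1/5}$, which is optimal without passes. For $s\ge7/4$, Rule B needs at most $n^{1/9}$.

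### 3.3 Related Work

| Method | Passes | Rate (1) over admissible triples |
|---|---|---|
| Chatalic et al. (2023) | $0$ | holds for $s\le1/2$, fails beyond (Proposition 4.1) |
| Rule A | $0$ | holds for $s\le s_0$ |
| Any procedure | $0$ | fails for $s>s_0$ |
| Rule B | $1$ | holds for $s\le s_1$ |
| Any procedure | $o(\log\log m)$ | fails for $s>s_1$ |
| Rule C | $O(\log\log m)$ | holds for any prescribed $s>1/2$ |

**Random designs.** Bach (2017) introduced leverage score sampling for quadrature and discussed adaptivity to smoother integrands. Epperly and Moreno (2023) analyzed nodes drawn by randomly pivoted Cholesky. More recent work treats tempered designs for Sobolev kernels (Bandoni et al., 2026), positive rules of optimal order (Neumayer et al., 2026), and explicit operator eigenbases (Zhu and Li, 2026). To our knowledge, the amount of kernel information needed under a source condition has not been determined before.

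**Superconvergence and saturation.** The value $s=1/2$ corresponds to the doubling of rates in kernel interpolation (Schaback, 2018), whose saturation is studied by Wenzel (2026). Proposition 4.1 is an elementary quadrature counterpart. Such statements concern orthogonal projection, whereas Theorems 4.3 and 4.4 concern all procedures.

**Query lower bounds.** Cesa-Bianchi et al. (2015) and Fernández et al. (2019) bound the number of kernel entries needed for learning and clustering. Hiding information in a Gaussian symmetric matrix and conditioning on adaptive products is a technique we take from Simchowitz et al. (2018). We also use random subspaces far from sparse vectors, in the manner of Kashin (1977).

**Algorithmic ingredients.** Rule A is a control variate construction, related to Oates et al. (2017). The estimate $R\hat v$ is a sampled matrix product (Drineas et al., 2006). Rule B uses a Monte-Carlo Neumann series (Forsythe and Leibler, 1950), and Rule C uses Nyström preconditioning (Frangella et al., 2023).

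## 4 Theoretical Analysis

### 4.1 Saturation of the Projection Weights

**Proposition 4.1.** *For every $m$ there is an admissible triple such that, for any $m$ nodes, the rule $\tilde\mu=P\hat\mu$ satisfies*
$$\mathcal E_s\ge2^{-s-2}(2m)^{-1/\gamma}-\|\mu-\hat\mu\| .$$

*Proof.* Let $\rho$ be uniform on $N=2m$ points and $\kappa(i,j)=\frac12(1+N^{1-\alpha}1_{i=j})$. The eigenvalues are $z=\frac12(1+N^{-\alpha})$ and $\frac12N^{-\alpha}$, so the triple is admissible. Also $C\mu=z\mu$ and $\|\mu\|\le1$. At least $N/2$ points are not nodes, whence $\|P^\perp\mu\|^2\ge N^{-\alpha}/4$. Finally,
$$\mathcal E_s\ge\langle C^s\mu,\mu-P\hat\mu\rangle=z^s\big(\|P^\perp\mu\|^2+\langle P\mu,\mu-\hat\mu\rangle\big).\qquad\blacksquare$$

### 4.2 Rates for the Corrected Weights

**Theorem 4.2.** *Let $s>1/2$, $\delta\in(0,1)$ and $3\le m\le n$, and let $c_*$ be large enough in terms of $\gamma$ and $\delta$. Write*
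$$r(s)=n^{-1/2}+(\log^3n/m)^{(2s+1)/(2\gamma)} .$$
*For every admissible triple, each of the following holds with probability at least $1-\delta$.*

- *Rule A has $\mathcal E_s\lesssim r(\min(s,s_0))$.*
- *Rule B has $\mathcal E_s\lesssim r(\min(s,s_1))$.*
- *Rule C has $\mathcal E_s\lesssim(\log m)^{c}\,r(s)$, where $c$ depends only on $s$.*

Rules A and B do not use the value of $s$.

### 4.3 Lower Bounds

**Theorem 4.3 (No pass).** *For large $m$ and any $(m,0)$-procedure, there is an admissible triple on which the following holds with probability at least $3/4$. The error on the $L^2(\rho)$-normalized leading eigenfunction is $\gtrsim m^{-1/\gamma-1/2}$, and $\mathcal E_s\gtrsim m^{-1/\gamma-1/2}$ for every $s\geq0$.*

**Theorem 4.4 (Several passes).** *Let $s>s_1$, $\bar s=\min(s,5/2)$ and $\eta=(\bar s-s_1)/(\bar s-1/2)\in(0,1)$. For large $m$, any $q\le\sqrt m$ and any $(m,q)$-procedure, there is an admissible triple on which, with probability at least $3/4$,*
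$$\mathcal E_s\gtrsim m^{-(2s+1)/(2\gamma)}\cdot m^{\eta^q/6}.$$
*The constant does not depend on $q$.*

Both bounds hold for every $n$, even if $\rho$ is known and the nodes may lie outside the sample.

The proof of Theorem 4.4 runs backwards in time. Accuracy on the leading eigenspaces forces the final residual to be nearly determined before the last pass. It must then already have been accurate on a larger eigenspace, which forces it to be determined, less precisely, before the previous pass. Each step raises the precision to the power $\eta$, which produces the double logarithm.

*Proof of Theorem 3.3.* The upper bounds follow from Theorem 4.2 with $n=\lceil m^{(2s+1)/\gamma}\rceil$. Appendix B.1 shows that (1) cannot be beaten. Together with Theorem 4.3, this gives the first claim and $q^*(m)\ge1$ for $s>s_0$. For $s>s_1$, Theorem 4.4 forces $\eta^{q^*(m)}=O(\log\log m/\log m)$, so $q^*(m)=\Omega(\log\log m)$. ∎

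## 5 Conclusion

The range $s\le1/2$ of Chatalic et al. is exact for their weights. The same kind of kernel information supports the larger range $s\le(1+\gamma)/2$ and no more. Beyond it, the optimal rate costs first one pass and then $\Theta(\log\log m)$ passes.

Our lower bounds are minimax statements, with a hard kernel depending on $m$. They do not apply to a fixed kernel with known eigenfunctions, or to algorithms reading scattered entries of $K_n$. We have not determined the logarithmic factors, or the exact exponent for fixed $q\ge1$ and $s>s_1$.

## Structure of the Appendix

Appendix A proves Theorem 4.2. Appendix B constructs the hard instances, and Appendix C proves Theorems 4.3 and 4.4. Appendix D states the standard results (D1)–(D5) used along the way.

## A Proofs of the Upper Bounds

If $M=0$ or $\lambda\ge1/4$, then $m\lesssim\log^3n$ and the claims follow from $\mathcal E_s\le1$. Otherwise $\lambda\asymp(\log^3n/m)^\alpha$ and $2^{-b}\le n^{-\alpha}\le\lambda$.

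### A.1 The Nodes

**Lemma A.1.** *With probability at least $1-\delta/2$,*
$$\|R\|\le\lambda,\qquad\operatorname{tr}\tilde L^\gamma\le M\lambda^\gamma,\qquad\operatorname{rank}\Pi\le M.\tag{2}$$

*Proof.* Let $\hat\sigma_j$ be the eigenvalues of $L$. Projecting $\hat C$ off the first $k$ eigenvectors of $C$ gives $\mathbb E\sum_{j>k}\hat\sigma_j\le\sum_{j>k}\sigma_j\lesssim k^{1-\alpha}$. By monotonicity $\mathbb E\hat\sigma_j\lesssim j^{-\alpha}$, so $\mathbb E\operatorname{tr}L^\gamma\lesssim\log n$ by Jensen's inequality. Hence $\operatorname{tr}L^\gamma\le c'\log n$ with probability at least $1-\delta/4$, for some $c'=c'(\gamma,\delta)$.

Work on this event. Since $\tilde L\preceq L$ and $M\lambda^\gamma=c_*\log^2n$, the second claim holds for large $c_*$. It implies the third.

Suppose $\|R\|>\lambda$ before some batch. As $R\preceq L$,
$$\operatorname{tr}R\le\|R\|^{1-\gamma}\operatorname{tr}L^\gamma\le\|R\|\,\lambda^{-\gamma}c'\log n .$$
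The operator $S=P^\perp\hat CP^\perp$ has the same norm and trace as $R$, and rank at most $n$. For a sampled node $x$, let $Y$ be $\operatorname{tr}R$ times the projector onto $P^\perp\phi(x)$. Then $\mathbb EY=S$. By (D3), the batch average satisfies $S-\bar Y\preceq\frac12\|R\|I$, except with probability $n\exp(-c_*\log n/(10c'))$.

The updated projector $P^\perp$ annihilates $\bar Y$, so $\|R\|$ is at least halved. Initially $\|R\|\le1$, and it never increases. A union bound over the $b$ batches concludes the proof. ∎

From now on we condition on samples and nodes satisfying (2), and write $h=\hat\mu-\tilde\mu$.

### A.2 Rules A and B

Let $\|\cdot\|_{\rm rms}$ denote the root mean square norm over the remaining randomness. The covariance of $\hat v$ is at most $\|v\|^2I/M$, so (2) gives
$$\|\Pi R\hat v\|_{\rm rms}\le\sqrt2\,\lambda\|v\|,\qquad\|\tilde L^{\gamma/2}\Pi R(\hat v-v)\|_{\rm rms}\le\lambda^{1+\gamma/2}\|v\| .\tag{3}$$
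By (D1), $L^\gamma\preceq(\tilde L+\lambda I)^\gamma\preceq\tilde L^\gamma\Pi+3\lambda^\gamma I$. Thus, for all $z$,
$$\|L^{\gamma/2}z\|\le\|\tilde L^{\gamma/2}\Pi z\|+2\lambda^{\gamma/2}\|z\| .\tag{4}$$
In both rules $x\in\operatorname{ran}\Pi$ and $h=P^\perp\Phi\mathbf e-P\Phi\tilde L^+x$. With $u=\Phi^*h=R\mathbf e-x$, it follows that
$$\|h\|^2\le\lambda+\frac{\|x\|^2}{2\lambda},\qquad\|\hat C^{s}h\|=\|L^{s-1/2}u\|\quad(s\ge1/2).\tag{5}$$

**Rule A.** By (3), $x$ and $u$ have root mean square norm $\lesssim\lambda$. Moreover $\Pi u=\Pi R(\mathbf e-\hat{\mathbf e})$. Equations (3)–(5) give
$$\|h\|_{\rm rms}\lesssim\lambda^{1/2},\qquad\|\hat C^{s_0}h\|_{\rm rms}=\|L^{\gamma/2}u\|_{\rm rms}\lesssim\lambda^{s_0+1/2}.$$

**Rule B.** Here $u=\sum_{i\le b}v_i$. Since $\|\tilde L^+\Pi\|\le1/(2\lambda)$, (3) gives $\|v_i\|_{\rm rms}\le2^{-i/2}\lambda$. So $u$ and $x$ again have root mean square norm $\lesssim\lambda$. The recursion yields
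$$Lu=\tilde Lv_0-\sum_{i<b}\Pi R\hat v_i+Ru,\qquad\Pi Lu=\sum_{i<b}\Pi R(v_i-\hat v_i)+\Pi Rv_b .$$
The first identity and $\|\tilde Lv_0\|\le2\lambda^2$ give $\|Lu\|_{\rm rms}\lesssim\lambda^2$. The second, with (3) and $2^{-b/2}\le\lambda^{\gamma/2}$, gives $\|\tilde L^{\gamma/2}\Pi Lu\|_{\rm rms}\lesssim\lambda^{2+\gamma/2}$. Applying (4) to $z=Lu$ and using (5),
$$\|h\|_{\rm rms}\lesssim\lambda^{1/2},\qquad\|\hat C^{s_1}h\|_{\rm rms}\lesssim\lambda^{s_1+1/2}.$$

Markov's inequality turns these into bounds holding with probability $1-\delta/4$. Hölder's inequality in the spectral decomposition of $\hat C$ then gives $\|\hat C^sh\|\lesssim\lambda^{s+1/2}$ for all $0\le s\le s_0$ (Rule A) and $0\le s\le s_1$ (Rule B).

### A.3 Rule C

Define $N_\tau(h)=\|\min(\hat C,\tau)^sh\|+\lambda^s\|h\|$. Initially $h=P^\perp\hat\mu$, so $N_{\tau_0}(h)\lesssim\lambda^{s+1/2}$.

Consider one round, with $\tau=\tau_i$ and $\tau'=\tau_{i+1}$. The choice of $\theta$ ensures $\lambda\,\tau'^{\,s-1/2}=\tau^{s+1/2}$. Put
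$$F=\hat C(\hat C+\tau I)^{-1}=\Phi(L+\tau I)^{-1}\Phi^*,\qquad\tilde F=\Phi G\Phi^* .$$
Since $h=\Phi(\mathbf e-\sqrt n\,w(g))$ and $\tilde F\Phi=\Phi GL$, the round replaces $h$ by
$$h'=h-P\psi(\tilde F)h=(I-\psi(F))h+P^\perp\psi(F)h+P(\psi(F)-\psi(\tilde F))h .$$
We show that $N_{\tau'}$ of each term is $\lesssim N_\tau(h)$. For $\sigma>0$ and $z=\sigma/(\sigma+\tau)$, we have $0\le\psi(z)\le1$ and
$$\psi(z)\le p\min(\sigma/\tau,1)^p,\qquad1-\psi(z)\le p^p\min(1,\tau/\sigma)^p .$$

*First term.* The bound follows from $\sigma^s(1-\psi(z))\le p^p\min(\sigma,\tau)^s$ and $\|I-\psi(F)\|\le1$.

*Second term.* Since $p\ge s+1/2$, we can write $\psi(F)h=\hat C^{1/2}f$ with $\|f\|\le p\,\tau^{-s-1/2}N_\tau(h)$. Use $\|P^\perp\hat C^{1/2}\|^2=\|R\|\le\lambda$ and $\min(\sigma,\tau')^s\le\tau'^{\,s-1/2}\sigma^{1/2}$ to get
$$N_{\tau'}(P^\perp\hat C^{1/2}f)\le(\lambda\,\tau'^{\,s-1/2}+\lambda^{s+1/2})\|f\|\le2p\,N_\tau(h).$$

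*Third term.* We have $0\preceq B^{-1/2}RB^{-1/2}\preceq(\lambda/\tau)I$, and $\|\Phi B^{-1/2}\|\le1$ because $L\preceq B$. The remainder of the Neumann series therefore gives $\|F-\tilde F\|\le(\lambda/\tau)^\ell$. As $\psi$ is a fixed polynomial, this term contributes $\lesssim\tau'^{\,s}(\lambda/\tau)^\ell\|h\|\le\lambda^s\|h\|$, by $\ell\ge s\theta$.

Each round thus multiplies the bound by a constant depending only on $s$. After $O(\log\log m)$ rounds we have $\tau\ge1\ge\|\hat C\|$, and hence
$$\|\hat C^sh\|+\lambda^s\|h\|\lesssim(\log m)^c\lambda^{s+1/2}.$$

### A.4 From the Sample to the Distribution

Since $\|C\|\le1$,
$$\mathcal E_s\le\|\mu-\hat\mu\|+\|\hat C^sh\|+\|C^s-\hat C^s\|\,\|h\| .$$
Both $\mathbb E\|\mu-\hat\mu\|^2$ and $\mathbb E\|C-\hat C\|_{\rm HS}^2$ are at most $1/n$. By Markov's inequality and (D2), with probability $1-\delta/4$ the first term is $\lesssim n^{-1/2}$ and $\|C^s-\hat C^s\|\lesssim n^{-\min(s,1)/2}$. This suffices for $s\ge1$. For $1/2<s<1$, Young's inequality gives
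$$n^{-s/2}\lambda^{1/2}\le n^{-1/2}+\lambda^{1/(2-2s)}\le n^{-1/2}+\lambda^{s+1/2}.$$
Finally, $\mathcal E_s$ is nonincreasing in $s$, which covers values above $s_0$ and $s_1$ for Rules A and B. This proves Theorem 4.2. ∎

## B The Hard Instances

Notation in Appendices B and C is independent of Appendix A, and $m$ is large.

### B.1 Construction

Let $N$ be $m$ times an even absolute constant, large enough that $m\le N/1000$ and $\binom N{6m}\le\exp(N/256)$. We write $\mathbf e=N^{-1/2}(1,\dots,1)^\top$, $\mathbb R^S$ for the vectors supported in $S$, and $\Sigma_k$ for the $k$-sparse vectors of $\mathbb R^N$.

Let $\Gamma$ be an $N\times N$ standard Gaussian matrix and $W=(\Gamma+\Gamma^\top)/(12\sqrt N)$. By (D4), $\|W\|\le1/2$ with probability at least $1-\exp(-N/2)$. For fixed vectors $z,x$,
$$\operatorname{Var}(z^\top Wx)=\frac{\|z\|^2\|x\|^2+\langle z,x\rangle^2}{72N}.\tag{6}$$
Let $A\succeq0$ be a deterministic matrix with
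$$\operatorname{rank}A\le2m,\qquad\sigma_j(A)\le(2N/j)^\alpha,\qquad A_{ii}\le N^{\alpha-1}.\tag{7}$$
Put $T=A+I+W$ and $\zeta=(2N)^{-\alpha}/3$. Let $\rho$ be uniform on $\{1,\dots,N\}\times\{\pm1\}$, and
$$\kappa\big((i,\epsilon),(j,\epsilon')\big)=N\zeta\,\big(T_{ij}+\epsilon\epsilon'(I-W)_{ij}\big).$$
The diagonal equals $N\zeta(A_{ii}+2)\le1$ and does not depend on $W$.

Suppose $\|W\|\le1/2$. The integral operator acts as $\zeta T$ on functions even in $\epsilon$ and as $\zeta(I-W)$ on odd ones. It is positive definite, and for $j\le 2N$ its $j$-th eigenvalue is at most $\zeta((2N/j)^\alpha+3/2)\le j^{-\alpha}$. The triple is therefore admissible.

Let $w_i$ be the total weight a rule puts on $\{i\}\times\{\pm1\}$. Keeping only the even part of the error,
$$\mathcal E_s\ge\zeta^{s+1/2}\|T^{s+1/2}y\|,\qquad y=\mathbf e-\sqrt N\,w\in\mathbf e+\Sigma_m .\tag{8}$$
Since $T\succeq I/2$ and $\|y\|\ge1/2$, no $m$-point rule beats the rate (1).

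We also have $\|Ax\|\le\|Tx\|+\frac32\|x\|\le4\|Tx\|$. Applying (D1) to $A^2\preceq16T^2$,
$$\|A^rx\|\le4\|T^rx\|\qquad(0<r\le1).\tag{9}$$

### B.2 What the Procedure Knows

Fix the samples and the internal randomness, which are independent of $W$. We run the procedure even if $\|W\|>1/2$, returning the empty rule if it fails or exceeds its budget. It suffices to show that, with probability at least $3/4$ over $W$, both $\|W\|\le1/2$ and the claimed error bound hold. Averaging then yields a fixed admissible kernel.

A column of $K_n$ is determined by a column of $W$. A product of $K_n$ with a vector is determined by two products with $W$. We reveal these columns and products.

We may assume there are exactly $q$ passes. Let $\mathcal F_i$ be the information revealed before pass $i+1$, and $\mathcal F_q$ the final information. Let $Q_i$ be the span of the vectors multiplied by $W$ in the first $i$ passes. Then $Q_0=\{0\}$, $\dim Q_i\le2\sqrt m$, and $Q_{i+1}$ is $\mathcal F_i$-measurable.

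Given $\mathcal F_i$, the action of $W$ is known on $V_i=Q_i+\mathbb R^{S_i}$, where $S_i$ indexes the columns read so far and $|S_i|\le m$. Let $\Pi_i$ project onto $V_i^\perp$, and write
$$T=T_i+\Delta_i,\qquad\Delta_i=\Pi_iW\Pi_i .$$
The matrix $T_i$ is $\mathcal F_i$-measurable. Given $\mathcal F_i$, the matrix $\Delta_i$ has the law of $\Pi_iW'\Pi_i$, with $W'$ an independent copy of $W$. This standard fact follows by induction on the queries, because the law of $W$ is orthogonally invariant and its first column is independent of the complementary principal block.

### B.3 Sparse Vectors

**Lemma B.1.** *With probability $1-o(1)$, we have $\|W\|\le1/2$ and*
$$\operatorname{dist}(W\nu,\ \operatorname{ran}A+\mathbb R\mathbf e+\Sigma_{4m})\ge\|\nu\|/20\qquad\text{for all }\nu\in\Sigma_{2m},\tag{10}$$
$$\operatorname{dist}(Ty',\ Q_{i+1}+\Sigma_m)\ge\|\Pi_iy'\|/20\qquad\text{for all }i<q,\ y'\in\mathbf e+\Sigma_m .\tag{11}$$

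*Proof.* Fix subspaces $X,Y$ with $\dim(X+Y)\le N/16$. In orthonormal bases, the block of $W$ from $X$ to $(X+Y)^\perp$ has independent centered Gaussian entries of variance $1/(72N)$. By (D4) with deviation $\sqrt N/4$, except with probability $2\exp(-N/32)$,
$$\operatorname{dist}(Wx,Y)\ge\|x\|/20\qquad\text{for all }x\in X .$$

For (10), take $X=\mathbb R^S$ and $Y=\operatorname{ran}A+\mathbb R\mathbf e+\mathbb R^S$, with $|S|=6m$.

For (11), condition on $\mathcal F_i$ and put $X_S=\mathbb R\mathbf e+\mathbb R^S$, with $|S|=2m$. Apply the bound to $W'$ with
$$X=\Pi_iX_S,\qquad Y=V_i+Q_{i+1}+\mathbb R^S+T_iX_S .$$
Here $\dim(X+Y)\le13m$. For $y'\in X_S$, the vector $T_iy'+\Pi_iW'\Pi_iy'$ equals $W'\Pi_iy'$ modulo $Y$. A union bound over $S$ and $i$ concludes the proof. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 4.3

Take $A=a\,ff^\top$, where $a=N^\alpha$ and $f\in\{\pm N^{-1/2}\}^N$ is orthogonal to $\mathbf e$. This satisfies (7).

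Write $y=\mathbf e-\nu$, and reveal also the columns in the support of $\nu$. The revealed set $S$ has at most $2m$ elements. As in Appendix B.2, write $T=\bar T+\Delta$ with $\Delta=\Pi W\Pi$, where $\Pi$ sets the coordinates in $S$ to zero. Then $\Pi y=\Pi\mathbf e$.

Since $f^\top T=af^\top+f^\top(I+W)$,
$$f^\top T^2y=f^\top\bar T^2y+f^\top\Delta x+f^\top(I+W)\Delta y,\qquad x=\Pi(ay+\bar Ty).\tag{12}$$
The first term and $x$ are known. By (6), the second term is conditionally Gaussian with variance $\gtrsim\|x\|^2/N$. With probability at least $0.9$, the sum of these two terms thus has absolute value $\gtrsim\|x\|/\sqrt N$. Intersect this event with that of Lemma B.1. The last term of (12) is then at most $1$ in absolute value.

We next bound $\|x\|$ from below. Expanding $\bar Ty=Ty-\Delta y$ shows that $x$ is within distance $1$ of
$$\Pi\big((a+1)\mathbf e+a\langle f,y\rangle f-W\nu\big).$$
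By (10), $\|x\|\ge\|\nu\|/20-1$. Every $z\in\operatorname{span}(\mathbf e,f)$ has $z_j^2\le2\|z\|^2/N$, so $\|\Pi z\|\ge\|z\|/2$. Hence also $\|x\|\ge a/2-\|\nu\|/2-1$. Together these give $\|x\|\gtrsim a+\|y\|$, and therefore
$$|f^\top T^2y|\gtrsim(a+\|y\|)/\sqrt N .\tag{13}$$

Let $v$ be the leading unit eigenvector of $T$. Its eigenvalue lies in $[a,a+3/2]$, and all other eigenvalues lie in $[1/2,3/2]$. For $y'=y-\langle v,y\rangle v$, (9) gives
$$|f^\top T^2y'|=\|AT^2y'\|/a\le4\|T^3y'\|/a\le14\|y\|/a .$$
Since $a\ge N$, this is negligible compared with (13). Consequently $a^2|\langle v,y\rangle|\gtrsim a/\sqrt N$, that is,
$$|\langle v,y\rangle|\gtrsim N^{-\alpha-1/2}.$$
The left side is exactly the error on the normalized leading eigenfunction $(i,\epsilon)\mapsto\sqrt N\,v_i$. By (8), $\mathcal E_s\ge(\zeta a)^{s+1/2}|\langle v,y\rangle|$, and $\zeta a$ is a constant. ∎

### C.2 A Multiscale Instance

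Let $J$ range over the powers of two in $(m^{2/3}/2,\,m]$.

**Lemma C.1.** *There are mutually orthogonal subspaces $U_J$ of dimension $J$, with projectors $P_J$, such that $(P_J)_{ii}\le4J/N$ for all $i$ and*
$$\|z_S\|\le\|z\|/2\qquad\text{for all }z\in\textstyle\bigoplus_JU_J\text{ and }|S|\le2m .\tag{14}$$

*Proof.* Orthonormalize the columns of a standard Gaussian matrix with $N$ rows and $\sum_JJ\le2m$ columns, and split them into groups of sizes $J$. Each $(P_J)_{ii}$ is distributed as $\sum_{k\le J}g_k^2/\sum_{k\le N}g_k^2$, with $g_k$ standard Gaussian. It exceeds $4J/N$ with probability $\exp(-\Omega(J))$, which allows a union bound.

Now apply (D4) with deviation $\sqrt N/8$. With probability $1-o(1)$, the Gaussian matrix has least singular value at least $0.8\sqrt N$, and every submatrix with $2m$ rows has norm at most $0.3\sqrt N$. This gives (14). ∎

We take $A=\sum_J(m/J)^\alpha P_J$. If its $j$-th eigenvalue belongs to $U_J$, then $j<2J$. Also $A_{ii}\le4N^{\alpha-1}\sum_JJ^{1-\alpha}\le N^{\alpha-1}$ for large $m$. So (7) holds.

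**Lemma C.2.** *On the event of Lemma B.1, every $\nu\in\Sigma_{2m}$ satisfies $\|T\nu\|\le92\operatorname{dist}(T\nu,\Sigma_{2m})$.*

*Proof.* Let $\xi\in\Sigma_{2m}$ and $d=\|T\nu-\xi\|$. Since $T\nu-\xi=W\nu+A\nu+(\nu-\xi)$, (10) gives $\|\nu\|\le20d$. Hence $\|(I+W)\nu\|\le30d$ and $\|A\nu-\xi\|\le31d$. By (14), $\|A\nu\|\le62d$. ∎

**Lemma C.3.** *Fix $i$ and $J$, and let $\mathcal N\subset\mathbb R^N$ be an $\mathcal F_i$-measurable set with at most $\exp(J/2)$ elements. With probability at least $1-\exp(-J/2)$,*
$$\|\Pi_ix\|\lesssim\sqrt{m/J}\;\|P_JTx\|\qquad\text{for all }x\in\mathcal N .$$

*Proof.* Condition on $\mathcal F_i$. Write $V_i$ as an orthogonal sum $\mathbb R^{S_i}\oplus Q'$, with $\dim Q'\le2\sqrt m$. The space $U'=U_J\cap Q'^\perp$ has dimension $k\ge J/2$. By (14), $\|\Pi_iz\|^2\ge\frac34\|z\|^2$ for $z\in U'$.

Fix $x$ with $\Pi_ix\neq0$. By (6), the projection of $Tx$ onto $U'$ is Gaussian with covariance at least $\varsigma^2I$, where $\varsigma^2=\|\Pi_ix\|^2/(96N)$. Its density is at most $(2\pi\varsigma^2)^{-k/2}$. A ball of radius $c\varsigma\sqrt k$ has volume at most $(2\pi e\,c^2\varsigma^2)^{k/2}$. For $c=\exp(-5/2)$, the projection lies in such a ball with probability at most $\exp(-2k)\le\exp(-J)$. A union bound over $\mathcal N$ concludes the proof. ∎

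### C.3 Proof of Theorem 4.4

Let $t=\bar s+1/2\in(2+\gamma/2,\,3]$ and $u=Ty$. Fix a number $\Lambda>0$. Say that the procedure *succeeds* if $\|T^ty\|\le\Lambda$ and the event of Lemma B.1 holds. We will apply Lemma C.3 at most $q+1$ times and discard its exceptional events, whose total probability is $o(1)$.

For $\omega\in[m^{-1/3},1]$, let $J$ be the power of two in $(\omega m/2,\omega m]$. On success, (9) and $T\succeq I/2$ give
$$\|u\|\le4\Lambda,\qquad\|P_Ju\|\le8\,\omega^\alpha\Lambda,\qquad\|P_JTu\|\le4\,\omega^{\alpha(t-2)}\Lambda,\qquad\|P_JT\|\lesssim\omega^{-\alpha}.\tag{15}$$

Let $H(i,\delta)$ be the following statement. There is an $\mathcal F_i$-measurable set $\mathcal N_i$ with at most $(8N^2+1)^{2\sqrt m}$ elements such that, on success,
$$\|\Pi_iy\|\le\delta\Lambda\qquad\text{and}\qquad\operatorname{dist}(u,\mathcal N_i)\le\delta\Lambda .$$
Sets of this size are small enough for Lemma C.3 at every $J$. We show that, for a constant $c_1\ge1$,

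- $H(q,c_1m^{-1/6})$ holds;
- $H(i,\delta)$ implies $H(i-1,c_1\delta^\eta)$ whenever $i\geq1$ and $m^{-1/6}\le\delta\le1$.

**Step 1: the final time.** The vector $y$ is $\mathcal F_q$-measurable. Apply Lemma C.3 to $\{y\}$ with $\omega=m^{-1/3}$. By (15),
$$\|\Pi_qy\|\lesssim\omega^{\alpha-1/2}\Lambda\le m^{-1/6}\Lambda .$$
Since $\|u-T_qy\|\le\|\Pi_qy\|/2$, we can take $\mathcal N_q=\{T_qy\}$.

**Step 2: the residual lies near the queried subspace.** Assume $H(i,\delta)$. Apply Lemma C.3 to $\mathcal N_i$ with $\omega=\delta^{1/(\alpha(t-1))}\in[\delta,1]$. Comparing $u$ with its nearest point in $\mathcal N_i$ and using (15),
$$\|\Pi_iu\|\lesssim\delta\Lambda+\omega^{-1/2}\big(\omega^{\alpha(t-2)}+\omega^{-\alpha}\delta\big)\Lambda\le3\delta^\eta\Lambda .$$
Here we used $\eta=(\alpha(t-2)-1/2)/(\alpha(t-1))$. Write this bound as $\|\Pi_iu\|\le d$, where $d$ is a fixed multiple, at least $1$, of $\delta^\eta\Lambda$. Since $V_i\subset Q_i+\Sigma_m$, and by (11),
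$$\operatorname{dist}(u,Q_i+\Sigma_m)\le d,\qquad\|\Pi_{i-1}y\|\le20d .\tag{16}$$
This is the first half of $H(i-1,c_1\delta^\eta)$.

**Step 3: a finite list of candidates.** Round each coordinate of each $v\in Q_i$ to the nearest point of $\{k\Lambda/N:k\in\mathbb Z,\ |k|\le4N\}$, breaking ties upwards. Let $\mathcal Z$ be the set of rounded vectors. It is $\mathcal F_{i-1}$-measurable. The rounding is determined by $8N^2$ affine inequalities on $Q_i$, so (D5) gives $|\mathcal Z|\le(8N^2+1)^{2\sqrt m}$.

Since $|u_j|\le4\Lambda$, rounding increases each $|u_j-v_j|$ by at most $\Lambda/N$. As $\Lambda/\sqrt N\le d$, (16) yields some $z\in\mathcal Z$ with
$$\operatorname{dist}(u,z+\Sigma_m)\le2d .\tag{17}$$

For each $z\in\mathcal Z$, define the $\mathcal F_{i-1}$-measurable set
$$\mathcal Y_z=\{y'\in\mathbf e+\Sigma_m:\ \|\Pi_{i-1}y'\|<21d,\ \operatorname{dist}(T_{i-1}y',z+\Sigma_m)<13d\}.$$
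It is relatively open in $\mathbf e+\Sigma_m$. If it is nonempty, let $y_z$ be its first element in a fixed dense sequence of $\mathbf e+\Sigma_m$. Let $\mathcal N_{i-1}$ consist of the vectors $T_{i-1}y_z$.

Take $z$ as in (17). Since $\|\Delta_{i-1}y\|\le10d$, we have $y\in\mathcal Y_z$, so $y_z$ exists. Moreover $\|\Delta_{i-1}y_z\|\le11d$, which gives $\operatorname{dist}(Ty_z,z+\Sigma_m)\le24d$. Thus $y-y_z\in\Sigma_{2m}$, and $T(y-y_z)$ is within $26d$ of $\Sigma_{2m}$. By Lemma C.2,
$$\|u-T_{i-1}y_z\|\le92\cdot26\,d+11d .$$
This proves $H(i-1,c_1\delta^\eta)$.

**Step 4: the initial time.** Put
$$\delta_i=c_1^{1/(1-\eta)}\,m^{-\eta^{q-i}/6},\qquad\Lambda=1/(20\,\delta_0).$$
Then $\delta_q\ge c_1m^{-1/6}$ and $\delta_{i-1}=c_1\delta_i^\eta$.

If $\delta_0>1$, success is impossible, because $\|T^ty\|\ge\|y\|/8\ge1/16>\Lambda$. Otherwise all $\delta_i$ lie in $[m^{-1/6},1]$, and induction gives $H(0,\delta_0)$. Success then implies $\|\Pi_0y\|\le1/20$. But $V_0$ is spanned by at most $m$ coordinate vectors and $y\in\mathbf e+\Sigma_m$, so $\|\Pi_0y\|^2\ge1-2m/N$, a contradiction.

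Hence $\|T^ty\|>\Lambda\gtrsim m^{\eta^q/6}$ with probability $1-o(1)$. Since $T\succeq I/2$, we have $\|T^{s+1/2}y\|\gtrsim\|T^ty\|$, and (8) concludes the proof. ∎

## D Auxiliary Results

**(D1) Löwner–Heinz inequality** (Bhatia, 1997). If $0\preceq X\preceq Y$ and $0<r\le1$, then $X^r\preceq Y^r$.

**(D2) Perturbation of powers** (see Bhatia, 1997). Let $0\preceq X,Y\preceq I$ be Hilbert–Schmidt. For $0<s\le1$, $\|X^s-Y^s\|\le\|X-Y\|^s$. For $s\ge1$, $\|X^s-Y^s\|_{\rm HS}\le s\|X-Y\|_{\rm HS}$, as follows by expanding in eigenbases of $X$ and $Y$.

**(D3) Matrix Bernstein inequality** (a special case of Tropp, 2012). Let $\bar Y$ be the average of $M$ i.i.d. positive semidefinite matrices of size at most $n$, with mean $S$ and norm at most $\beta$. Then $S-\bar Y\preceq\frac12\|S\|I$, except with probability $n\exp(-M\|S\|/(10\beta))$.

**(D4) Gaussian singular values** (Davidson and Szarek, 2001). Consider a standard Gaussian $k\times l$ matrix with $k\ge l$, and a deviation $\upsilon>0$. Each of the bounds $s_{\max}\le\sqrt k+\sqrt l+\upsilon$ and $s_{\min}\ge\sqrt k-\sqrt l-\upsilon$ fails with probability at most $\exp(-\upsilon^2/2)$.

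**(D5) Patterns of affine inequalities.** A family of $H$ non-strict affine inequalities on $\mathbb R^k$ has at most $\sum_{j\le k}\binom Hj\le(H+1)^k$ truth patterns. This is Sauer's lemma for a class of VC dimension at most $k$.

## References

- Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions. *JMLR* 18.
- Bandoni, E., Robert, C. P., Stoehr, J. (2026). Rate-optimal randomised kernel quadrature. arXiv:2605.18134.
- Bhatia, R. (1997). *Matrix Analysis*. Springer.
- Cesa-Bianchi, N., Mansour, Y., Shamir, O. (2015). On the complexity of learning with kernels. *COLT*.
- Chatalic, A., Schreuder, N., De Vito, E., Rosasco, L. (2023). Efficient numerical integration in reproducing kernel Hilbert spaces via leverage scores sampling. arXiv:2311.13548.
- Davidson, K. R., Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. I.
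- Deshpande, A., Rademacher, L., Vempala, S., Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *SODA*.
- Drineas, P., Kannan, R., Mahoney, M. W. (2006). Fast Monte Carlo algorithms for matrices I. *SIAM J. Comput.* 36.
- Epperly, E. N., Moreno, E. (2023). Kernel quadrature with randomly pivoted Cholesky. arXiv:2306.03955.
- Fernández, M., Woodruff, D. P., Yasuda, T. (2019). Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. arXiv:1905.06394.
- Forsythe, G. E., Leibler, R. A. (1950). Matrix inversion by a Monte Carlo method. *Math. Tables Aids Comput.* 4.
- Frangella, Z., Tropp, J. A., Udell, M. (2023). Randomized Nyström preconditioning. *SIAM J. Matrix Anal. Appl.* 44.
- Kashin, B. S. (1977). Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41.
- Neumayer, S., Schäfer, M., Ullrich, T. (2026). Random nodes with positive weights: Richter–Tchakaloff rules and optimal positive quadrature. arXiv:2610.32699.
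- Oates, C. J., Girolami, M., Chopin, N. (2017). Control functionals for Monte Carlo integration. *J. R. Stat. Soc. B* 79.
- Schaback, R. (2018). Superconvergence of kernel-based interpolation. *J. Approx. Theory* 235.
- Simchowitz, M., El Alaoui, A., Recht, B. (2018). Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*.
- Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Wenzel, T. (2026). Sharp inverse statements for kernel approximation: superconvergence and saturation. arXiv:2601.01808.
- Zhu, H., Li, C. (2026). Scalable Bayesian quadrature via operator-adapted features. arXiv:2610.38212.
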